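# Semialgebraic Neural Networks: From representations to rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Semialgebraic Neural Network (SANN) represents a bounded semialgebraic function as the final value of an ODE, but it is evaluated by $N$ Euler steps. We determine how many correct digits one fixed network can deliver. When the time nodes are slightly perturbed, the optimal number is $\Theta(N)$. One auxiliary variable attains it, and further auxiliary variables do not improve the order. Without auxiliary variables, every rate $N^{1-\varepsilon}$ is attainable, but $N^{1-o(1)}$ is not. Networks with an everywhere invertible mass matrix deliver only $O(\log N)$ digits. The constructions converge uniformly on $\mathbb R^m$ for every bounded semialgebraic target, continuous or not. The lower bounds hold for every scalar target that is not piecewise rational. On an exactly uniform grid, a network can measure the step size, and the optimum rises to $e^{\Theta(N)}$ digits. Lastly, piecewise rational targets can be computed exactly in $\lceil\log_2(m+2)\rceil$ steps, and in general no fewer.

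## 1 Introduction

Mis, Lassas and de Hoop [1] introduced SANNs to represent every bounded semialgebraic function exactly. A network supplies a matrix $M$ and a vector $b$, and its output is read from the solution of $M\dot z=b$ at time $1$. Their theorems concern this exact solution. The architecture itself takes $N$ Euler steps, and accuracy is meant to improve with $N$ while the weights stay fixed. No rate is given in [1], and the benefit of using more than one auxiliary variable is left open. This raises our central question: how accurate can one fixed SANN be?

Euler's method has order one, which suggests about $\log N$ correct digits. We show that this is the true limit when $M$ is everywhere invertible. A singular $M$, however, allows the vector field to be arbitrarily stiff. The limit then depends on what the network can learn about the length of the next step.

| Time nodes | Network | Optimal number of correct digits |
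|---|---|---|
| perturbed | $M$ everywhere invertible | $O(\log N)$, attained for $\sqrt x$ |
| perturbed | no auxiliary variable | $N^{1-\varepsilon}$ for every $\varepsilon>0$, never $N^{1-o(1)}$ |
| perturbed | at least one auxiliary variable | $\Theta(N)$ |
| exactly uniform | at least four auxiliary variables | $e^{\Theta(N)}$ |

Our lower bounds assume nothing about the stability of the scheme or the number of discontinuities it crosses. We pull the final error back along the trajectory and obtain an ascending chain of polynomial ideals. The chain grows only a bounded number of times, independently of $N$. At all other steps, we can bound the accuracy gained.

### 1.1 Related work

**Exact representation by ODEs.** The closest work is [1]. Kuehn and Kuntz [2] study exact embeddings of maps in neural ODEs. Bournez [3] constructs polynomial fields that simulate discrete computations both as flows and under Euler's method. We know of no earlier optimal rates for discretized SANNs.

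**Root finding and rational approximation.** Renegar [4] showed that approximating the roots of a polynomial of fixed degree takes $\Theta(\log\log(1/\varepsilon))$ arithmetic operations and comparisons. Theorem 8 adapts his treatment of root clusters by Newton's method on a derivative, and its lower bound is a degree count in the same spirit. To use a fixed number of variables, we borrow the reversible Fibonacci recursion of Floyd and Knuth [5]. Doubly exponential convergence for compositions of growing depth appears in [6, 7, 8]. In our setting, a single bounded vector field must serve every $N$, and it is not given $N$.

**Ideals and discontinuities.** Ascending chains of ideals are a classical tool for bounding the oscillation of trajectories of polynomial fields; see Novikov and Yakovenko [9]. We use them to bound the accuracy of a discontinuous scheme. The lower bound in Theorem 9 follows Hertling's comparison of branching with levels of discontinuity [10].

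### 1.2 Our contribution

**Lower bounds for all networks:** We prove the limits in the first three rows of the table, already for a randomly perturbed grid (Theorem 6).

**Matching constructions:** We attain the second and third rows for every bounded semialgebraic function (Theorem 7). This also strengthens the representation theorem of [1]: no auxiliary variable is needed, and $M$ can be a multiple of the identity.

**The uniform grid:** We find the optimal rate on the grid used in [1] (Theorem 8), and the optimal number of steps for exact computation (Theorem 9).

## 2 Background

### 2.1 Semialgebraic neural networks

A function is *inf-sup definable* (ISD) if it is a finite maximum of finite minima of polynomials. The ISD functions form a ring [11].

**Definition 1 (SANN [1]).** A SANN with $m$ inputs, $n$ outputs and $k$ auxiliary variables consists of a number $c_{\max}>0$, an ISD square matrix $M(x,z,s)$ and an ISD vector $b(x,z,s)$. Here $x\in\mathbb R^m$ and $z=(y,t)\in\mathbb R^n\times\mathbb R^k$. Its *field* is
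$$
f(x,z,s)=\begin{cases}\operatorname{clamp}(M^{-1}b)&\text{if }M\text{ is invertible},\\0&\text{otherwise},\end{cases}
$$
where clamp truncates each coordinate to $[-c_{\max},c_{\max}]$. The SANN is *nonsingular* if $M$ is invertible everywhere.

We say that a SANN *represents* $F$ if, for every $x$, the problem $\dot z=f(x,z,s)$, $z(0)=0$ has an absolutely continuous solution on $[0,1]$, and every such solution has $y(1)=F(x)$.

### 2.2 Semialgebraic geometry

We use the following standard facts [12, Chapters 2 and 9].

- **(S1)** Given finitely many semialgebraic sets and functions, $\mathbb R^m$ has a finite partition into connected semialgebraic analytic manifolds, called *strata*, with these properties. Each given set is a union of strata, each given function is analytic on each stratum, and the frontier of a stratum is a union of strata of smaller dimension.
- **(S2)** Every closed semialgebraic set is the kernel (zero set) of a nonnegative ISD function. This follows from the finiteness theorem; see also [1].
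- **(S3)** If $g_1,g_2$ are continuous semialgebraic functions on a compact set and $\ker g_2\subseteq\ker g_1$, then $|g_1|^q\le C|g_2|$ for some $q\in\mathbb N$ and $C>0$.
- **(S4)** A semialgebraic function on a cofinite subset of $[0,1]$ is bounded by $C\operatorname{dist}(s,B)^{-p}$ for some finite set $B$ and some $C,p>0$.

**Definition 2.** A function is *piecewise rational* if its domain has a finite semialgebraic partition such that, on each part, it is a quotient of polynomials whose denominator has no zero there.

### 2.3 Vector fields as quotients of ISD functions

Let $K_0\subset\mathbb R$ be the subfield generated by $c_{\max}$ and the coefficients of a SANN. By Cramer's rule, there are finitely many *formulas* $(a_\alpha,q_\alpha)$, polynomial over $K_0$, and a semialgebraic choice of $\alpha$ at each point, such that
$$
(f,1)=a_\alpha/q_\alpha,\qquad q_\alpha\ne0. \tag{1}
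$$
The value of $q_\alpha$ is $\det M$ where $M$ is invertible and $1$ elsewhere.

For the converse, call a function on an open semialgebraic set $O$ a *quotient function* if $O$ has a finite open semialgebraic cover $(O_i)$ on which it equals $a_i/q_i$, with $a_i,q_i$ ISD and $q_i\neq0$ on $O_i$. This class is closed under sums, products, max and min, and under reciprocals and signs of nonvanishing members.

**Lemma 3.** *Let $f$ be a vector-valued quotient function of $(x,z,s)$ on $O$, extended by zero. For every $c_{\max}$, $\operatorname{clamp}(f)$ is the field of a SANN in which $M$ is a multiple of the identity.*

*Proof.* By (S2), choose ISD functions $g_i\ge0$ that are positive exactly on $O_i$. Take $M=(\sum g_iq_i^2)I$ and $b=\sum g_iq_ia_i$. ∎

We may therefore prescribe a field separately on finitely many disjoint open time intervals, which we call *phases*. Any velocity that we do not specify is zero.

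## 3 Discretized SANNs

### 3.1 Grids

**Definition 4.** For $0\le\delta\le1/4$, a *$\delta$-grid* is a sequence $\tau=(s_0,\dots,s_N)$ with $s_0=0$, $s_N=1$ and $|s_j-j/N|\le\delta/N$. In a *random $\delta$-grid*, $\delta>0$ and the interior nodes are independent and uniform in these intervals. The output $Y_\tau(x)$ is the $y$-part of $z_N$, where
$$
z_0=0,\qquad z_{j+1}=z_j+h_jf(x,z_j,s_j),\qquad h_j=s_{j+1}-s_j .
$$
For the *uniform grid*, $\delta=0$, we write $Y_N$.

Arithmetic is exact throughout. The constants $c,C>0$ may change from line to line, but never depend on $N$, $\delta$ or $\tau$.

### 3.2 Measuring the step size

An auxiliary variable can record the step size through its own discretization error.

**Lemma 5 (Clocks).** *There are two fields for a scalar $t$, both vanishing for $s\ge1/2$, that leave $t$ with the following values when $N$ is large.*

1. *For the first field, $\bar h\le20(t-1/8)\le10\bar h$ on every $1/4$-grid, where $\bar h=3/(2N)$. The ODE gives $t=1/8$.*
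2. *For the second field, $2|t|=1/N$ on the uniform grid. The ODE has a solution, and every solution gives $t=0$.*

*Proof.* For the first field, take $\dot t=\max(1/2-s,0)$, whose integral is $1/8$. All steps lie in $[\bar h/3,\bar h]$. The left Riemann sum therefore exceeds the integral by at most $\bar h/2$, and by at least
$$
\sum_{s_{j+1}\le1/2}h_j^2/2\ \ge\ \frac{\bar h}6\Big(\frac12-\bar h\Big)\ \ge\ \frac{\bar h}{20}.
$$

For the second field, on $0<s<1/8$ take $\dot t=1/2$ where $t<s/8$ and $\dot t=1$ where $t>s/8$. With $h=1/N$, the Euler values are $0,0,h/2,3h/2,5h/2,\dots$ On $1/8<s<1/2$ take $\dot t=-\operatorname{sign}t$. The Euler values descend and then alternate between $h/2$ and $-h/2$. In the first phase, $t=s$ solves the ODE. Every solution has $|t(1/8)|\le1/8$, so it reaches $0$ in the second phase and stays there. ∎

*Remark.* Follow the second clock by the field $\dot y=2$ on $\{t\ne0,\ s>1/2\}$. This SANN represents $0$, but $Y_N\to1$. Thus the convergence asserted in [1, Section 3.2] is not automatic, and must be proved for each construction.

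## 4 Accuracy of SANNs

This section states the results. The full proofs are in Appendices A–C.

### 4.1 Perturbed grids

**Theorem 6.** *Let $F:\mathbb R^m\to\mathbb R$ be semialgebraic and not piecewise rational. For every SANN with one output, there are $x\in\mathbb R^m$ and $C,\beta>0$ such that, for all large $N$ and all $0<\delta\le1/4$, a random $\delta$-grid satisfies*
$$
\mathbb E\,\log^+\frac1{|Y_\tau(x)-F(x)|}\ \le\
\begin{cases}
CN\log(1/\delta)&\text{for every }k,\\
CN^{1-\beta}\log(1/\delta)&\text{if }k=0,\\
C\log(N/\delta)&\text{if the SANN is nonsingular.}
\end{cases}
$$
*Any $x$ with $F(x)\notin K_0(x_1,\dots,x_m)$ can be used.*

The left side measures the expected number of correct digits. For fixed $\delta$, Markov's inequality shows that most grids give an error of at least $e^{-CN}$, $e^{-CN^{1-\beta}}$ or $N^{-C}$, respectively. The network is not assumed to represent $F$.

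**Theorem 7.** *Let $F:\mathbb R^m\to\mathbb R^n$ be bounded and semialgebraic, and let $\varepsilon>0$. There are SANNs representing $F$, with $M$ a multiple of the identity, such that for all large $N$ and every $1/4$-grid,*
$$
\sup_{x\in\mathbb R^m}\|Y_\tau(x)-F(x)\|_\infty\le
\begin{cases}\exp(-N^{1-\varepsilon})&\text{using }k=0,\\ \exp(-cN)&\text{using }k=1.\end{cases}
$$

The construction first moves $y$ toward $F(x)$ at constant speed, and then applies a stiff contraction. With $k=1$, a clock sets the stiffness to order $N$. With $k=0$, the stiffness sweeps down from infinity, and is of order $N$ for more than $N^{1-\varepsilon}$ steps.

### 4.2 The uniform grid

**Theorem 8.**

1. *Every bounded semialgebraic $F:\mathbb R^m\to\mathbb R^n$ is represented by a SANN with $k=4$ such that, for all large $N$,*
$$\sup_x\|Y_N(x)-F(x)\|_\infty\le\exp(-e^{cN}).$$
*With $k=1$, the same rate is attainable at every $x$ for $N\ge N_0(x)$.*
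2. *For every SANN with $m=n=1$, there is $C$ such that, for almost every $x\in[1,4]$ and all $N\ge N_0(x)$,*
$$|Y_N(x)-\sqrt x|\ge\exp(-e^{CN}).$$

### 4.3 Piecewise rational functions

It remains to treat the targets excluded from Theorem 6.

**Theorem 9.** *A bounded function $F:\mathbb R^m\to\mathbb R^n$ equals $Y_N$ for some SANN and some $N$ if and only if it is piecewise rational. In that case, $k=1$ and $N=\lceil\log_2(m+2)\rceil$ suffice. For $F(x)=1+\#\{i:x_i=0\}$, no smaller $N$ suffices with any $k$.*

## 5 Example: Square roots

All four regimes occur for $F(x)=\sqrt x$ on $[1,4]$. Take $c_{\max}=5$. The nonsingular network
$$
M=2\max(1,y+1-s),\qquad b=M+x-1
$$
has the solution $y=\sqrt{1+s(x-1)}-1+s$. Its Euler error is $O(1/N)$ by the classical estimate for Lipschitz fields. For an integer $p\ge2$, the singular field
$$
f=\begin{cases}5\operatorname{sign}(x-y^2)&s<1/2,\\ \operatorname{clamp}\big((s-1/2)^{-p}(x-y^2)/5\big)&s>1/2\end{cases}
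$$
has error at most $\exp(-cN^{1-1/p})$, by the argument in Appendix B.2. The two clocks improve this to exponential and doubly exponential convergence. Theorem 6 applies at every $x\in[1,4]$ that is transcendental over $K_0$, and hence at all but countably many inputs.

## 6 Discussion and future work

Two variants of the architecture are proposed in [1]: supplying $M$ in factored form $LU$, and additionally keeping the diagonal entries away from zero. The first loses no expressivity, since the matrices in Theorem 7 are diagonal. The second reduces the attainable number of digits on perturbed grids from order $N$ to order $\log N$, even for an analytic target.

On perturbed grids, Theorems 6 and 7 settle how the order of convergence depends on $k$ for scalar outputs. On the uniform grid, we do not know the least $k$ that gives doubly exponential convergence uniformly in $x$. That rate requires exact time nodes and exact arithmetic, so it describes the limit of the model rather than a floating-point method. We have not treated Runge–Kutta methods, whose internal stages may reveal the current step size.

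## 7 Conclusion

We have determined the optimal convergence rates of a fixed SANN under Euler's method. On perturbed grids, singular matrices are necessary for superpolynomial convergence, and one auxiliary variable is necessary and sufficient for exponential convergence. No network does better on these grids, whereas the uniform grid permits doubly exponential convergence.

## A Lower bound proofs

### A.1 Polynomials along a step

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.

**Lemma 10.** *Let $p$ be a univariate polynomial of degree at most $D$, and let $0<\rho\le1$. If $|\theta|\le2$ and $\theta$ is at distance at least $\rho$ from every complex root, then $|p(\theta)|\ge(\rho/4)^D\|p\|$.*

*Proof.* Each root $\zeta$ satisfies $1+|\zeta|\le3+|\theta-\zeta|\le(4/\rho)|\theta-\zeta|$. Factor $p$ and use the submultiplicativity of the norm. ∎

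The next lemma is specific to a scalar state. We fix $x$ and omit it from the notation.

**Lemma 11.** *Let $f(y,s)$ be the field of a SANN with $n=1$ and $k=0$. For a nonzero polynomial $H(y,s)$, let $H^*(y,s)$ be the norm of the polynomial $\eta\mapsto H(y+\eta f(y,s),s+\eta)$. There are a finite set $B$ and constants $C,p>0$ such that, for $|y|\le c_{\max}$ and $s\in[0,1]\setminus B$,*
$$
H^*\ge1/\Gamma\quad\text{or}\quad H^*\le\Gamma|H|,\qquad\text{where }\Gamma=C\operatorname{dist}(s,B)^{-p}.
$$

*Proof.* Put $\gamma=\min(1/H^*,H^*/|H|)$, with $\gamma=0$ where $H^*=0$. This is a finite semialgebraic function. By (S4), it suffices to show that $\sup_y\gamma(y,s)<\infty$ for all but finitely many $s$.

The curve $H=0$ contains finitely many lines $y=\ell(s)$. For each, write $H=(y-\ell(s))^e\widetilde H$ with $\widetilde H(\ell(s),s)\not\equiv0$, and exclude the zeros of $\widetilde H(\ell(s),s)$.

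Suppose that $\gamma(y_i,s)\to\infty$ at a time $s$ that was not excluded. Pass to a subsequence such that $y_i\to y_*$, $y_i\ne y_*$, $f_i:=f(y_i,s)\to v$, and the same formula (1) applies throughout. This formula is a rational function of $y$ that is bounded along the sequence, so it has no pole at $y_*$. Hence $f_i-v=O(|y_i-y_*|)$.

Since $H^*(y_i,s)\to0$, the line through $(y_*,s)$ with slope $v$ lies in $H=0$. Its factorization gives
$$
H(y_i+\eta f_i,s+\eta)=\big(y_i-y_*+\eta(f_i-v)\big)^e\,\widetilde H(y_i+\eta f_i,s+\eta).
$$
Thus $H^*(y_i,s)=O(|y_i-y_*|^e)$. On the other hand, $|H(y_i,s)|\ge c|y_i-y_*|^e$ for large $i$, because $\widetilde H(y_*,s)\neq0$. So $\gamma(y_i,s)$ is bounded, a contradiction. ∎

### A.2 Proof of Theorem 6

**Choosing the input.** Suppose that $F(x)\in K_0(x)$ for every $x$. We show by induction on dimension that $F$ is piecewise rational on every semialgebraic set, contrary to the hypothesis. By (S1), it suffices to treat a stratum on which $F$ is analytic. The stratum is covered by countably many sets $\{Q\ne0,\ QF=P\}$ with $P,Q$ polynomials over $K_0$. One of these sets has positive measure in the stratum, so $QF=P$ on the whole stratum. Its subset $\{Q=0\}$ has smaller dimension, and the induction hypothesis applies.

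We may therefore fix $x$ with $\xi:=F(x)\notin K:=K_0(x)$. By (1), $Y_\tau(x)\in K(s_1,\dots,s_{N-1})$. Almost surely, the interior nodes are algebraically independent over $K(\xi)$. An equality $\xi=P(s_1,\dots,s_{N-1})/Q(s_1,\dots,s_{N-1})$ over $K$ would then give $P=\xi Q$ as polynomials, and so $\xi\in K$. Hence $Y_\tau(x)\ne\xi$ almost surely.

Write $w=(z,s)$ and $w_j=(z_j,s_j)$, and let $\alpha_j$ be the formula used at $w_j$. All $w_j$ lie in the box $W=[-c_{\max},c_{\max}]^{1+k}\times[0,1]$. Put $G_\alpha=(y-\xi)q_\alpha+(1-s)a_{\alpha,1}$. The last Euler step gives
$$
Y_\tau(x)-\xi=G_\alpha(w_{N-1})/q_\alpha(w_{N-1}),\qquad\alpha=\alpha_{N-1}. \tag{2}
$$

**A finite family of polynomials.** For a polynomial $H\in\mathbb R[w]$ of degree $d$, define polynomials $H^{\alpha,i}$ by
$$
q_\alpha^d\,H(w+\eta a_\alpha/q_\alpha)=\sum_{i=0}^dH^{\alpha,i}(w)\eta^i. \tag{3}
$$
For a finite set $\mathcal A$ of polynomials, let $\mathcal A^\alpha=\mathcal A$ if every $H^{\alpha,i}$ with $H\in\mathcal A$ lies in the ideal $(\mathcal A)$. Otherwise, let $\mathcal A^\alpha$ consist of $\mathcal A$ and all these $H^{\alpha,i}$.

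Start from the singletons $\{G_\alpha\}$, and repeatedly apply those operations $\mathcal A\mapsto\mathcal A^{\alpha'}$ that change the set. This produces finitely many finitely branching trees. The ideals increase strictly along each branch, so Hilbert's basis theorem excludes infinite branches. By König's lemma, the trees are finite. Let $\mathcal G$ be the finite set of polynomials that occur in them, let $D\ge1$ bound their degrees, and let $L_0$ bound the depths of the trees. These objects do not depend on the grid.

**Cancellation in one step.** For $H\in\mathcal G$ and $j\le N-2$, put
$$
p_{H,j}(\theta)=H\big(w_j+\tfrac{\theta}{N}(f(w_j),1)\big),\qquad\theta_j=Nh_j .
$$
Then $p_{H,j}(0)=H(w_j)$ and $p_{H,j}(\theta_j)=H(w_{j+1})$. Let $\Lambda_j\ge0$ be the least number such that
$$
|H(w_{j+1})|\ge e^{-\Lambda_j}\|p_{H,j}\|\qquad\text{for all }H\in\mathcal G. \tag{4}
$$
Given $s_1,\dots,s_j$, the polynomials $p_{H,j}$ are fixed, and $\theta_j$ is uniform on a subinterval of $[0,2]$ of length $2\delta$. The nonzero $p_{H,j}$ have at most $D|\mathcal G|$ roots in total. Lemma 10 gives
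$$
\Pr\big(\Lambda_j>D\log(4/\rho)\big)\le D|\mathcal G|\rho/\delta\qquad(0<\rho\le1).
$$
Put $\Lambda^*=\max_j\Lambda_j$. Integrating this tail, with a union bound for $\Lambda^*$, yields
$$
\mathbb E\Lambda_j\le C\log(1/\delta),\qquad\mathbb E\Lambda^*\le C\log(N/\delta). \tag{5}
$$

**Pulling back the error.** Define
$$
\mathcal A_{N-1}=\{G_{\alpha_{N-1}}\},\qquad\mathcal A_j=\mathcal A_{j+1}^{\alpha_j},\qquad\mu_j=\max_{H\in\mathcal A_j}|H(w_j)|.
$$
By (3), $\mu_j=0$ implies $\mu_{j+1}=0$. By (2), $\mu_{N-1}>0$ almost surely, and then every $\mu_j$ is positive. Since $w_0=0$ and $\mathcal G$ is finite, $\mu_0\ge c$. Since the $q_\alpha$ are bounded on $W$, (2) also gives $|Y_\tau(x)-\xi|\ge c\mu_{N-1}$.

Call step $j$ *exceptional* if $\mathcal A_j\ne\mathcal A_{j+1}$, and *ordinary* otherwise. There are at most $L_0$ exceptional steps. By (3), $|H^{\alpha_j,i}(w_j)|\le CN^D\|p_{H,j}\|$, and clearly $|H(w_j)|\le\|p_{H,j}\|$. Hence (4) gives
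$$
\mu_{j+1}\ge\begin{cases}cN^{-D}e^{-\Lambda_j}\mu_j&\text{at exceptional steps},\\ e^{-\Lambda_j}\mu_j&\text{at ordinary steps}.\end{cases} \tag{6}
$$

**Arbitrary networks.** Multiplying the inequalities (6) gives $\log(1/\mu_{N-1})\le C\log N+\sum_j\Lambda_j$. The first bound follows from (5).

**Nonsingular networks.** Here $|q_{\alpha_j}(w_j)|\ge\min_W|\det M|>0$. At an ordinary step, each $H^{\alpha_j,i}$ with $H\in\mathcal A_j$ belongs to $(\mathcal A_j)$. Only finitely many such memberships occur, and fixed cofactors for them are bounded on $W$. Thus $|H^{\alpha_j,i}(w_j)|\le C\mu_j$.

By (3), $|H(w_{j+1})-H(w_j)|\le C\mu_j/N$, so $\mu_{j+1}\ge(1-C/N)\mu_j$. Using (6) only at the exceptional steps, we obtain $\log(1/\mu_{N-1})\le C(\log N+\Lambda^*)$. The third bound follows from (5).

**Networks with $k=0$.** Choose $B,C,p$ in Lemma 11 to serve all nonzero $H\in\mathcal G$, and put $\beta=1/(p+1)$. The set
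$$
E=\{0\le j\le N-2:\operatorname{dist}(j/N,B)\le2N^{-\beta}\}
$$
is deterministic and has $O(N^{1-\beta})$ elements. For $j\notin E$, we have $\Gamma\le CN^{1-\beta}$ at $s_j$.

At an ordinary step $j\notin E$, apply Lemma 11 to some $H\in\mathcal A_j$ that attains $\mu_j$. In the first alternative, $\|p_{H,j}\|\ge N^{-D}/\Gamma$, so (4) gives $\mu_{j+1}\ge N^{-C}e^{-\Lambda^*}$. In the second, $|H(w_{j+1})-H(w_j)|\le h_j\Gamma\mu_j$, so $\mu_{j+1}\ge(1-CN^{-\beta})\mu_j$.

Start after the last occurrence of the first alternative, or at $j=0$ if there is none. Use (6) at the exceptional steps and on $E$. This gives
$$
\log(1/\mu_{N-1})\le C(\log N+\Lambda^*)+\sum_{j\in E}\Lambda_j+CN^{1-\beta}.
$$
The second bound follows from (5). ∎

### A.3 Proof of Theorem 8, part 2

At most $C^N$ sequences of formulas (1) occur. Each gives $Y_N=P/Q$, where $P,Q$ have degree at most $C^N$ and $Q\neq0$ at the inputs that follow this sequence. Put $p(u)=P(u^2)-uQ(u^2)$. Its even and odd parts cannot cancel, so $\|p\|\ge\|Q\|>0$.

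Let $T=C^N$ bound both the number and the degrees of these polynomials $p$, and put $\rho=2^{-N}T^{-2}$. Outside a set of measure at most $2^{1-N}$, a point $u\in[1,2]$ is at distance at least $\rho$ from all their roots. For such $u$, Lemma 10 and $|Q(u^2)|\le2^T\|p\|$ give
$$
|Y_N(u^2)-u|\ge(\rho/8)^T\ge\exp(-e^{CN}).
$$
The Borel–Cantelli lemma completes the proof. ∎

## B Construction proofs

### B.1 Blocks and the approach phase

We reserve $s<1/2$ for a clock. The output coordinates are treated in successive subintervals of $(1/2,1)$, sharing the auxiliary variables. It therefore suffices to describe the construction for scalar $F$.

For each $x$, the value $F(x)$ is isolated in the fibre of the graph over $x$. It is thus a root of one of the polynomials defining the graph that does not vanish identically on that fibre. By (S1), there are strata $\Sigma_1,\dots,\Sigma_I$, ordered by dimension, with the following properties.

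- Each union $\Sigma_1\cup\dots\cup\Sigma_i$ is closed, and $F$ is continuous on $\Sigma_i$.
- For each $i$, there is $P(x,y)=\sum_{j=0}^Dp_j(x)y^j$ with $D\ge1$, such that $p_D\ne0$ and $P(x,F(x))=0$ on $\Sigma_i$.
- There are signs $\sigma_j\in\{\pm1\}$ with $\sigma_jP^{(j)}(x,F(x))\ge0$ on $\Sigma_i$ for $1\le j\le D$. Derivatives are taken in $y$.

Put $R_i=\sup|F|+i$. For fixed $i$, the two sets
$$
\{x\in\Sigma_1\cup\dots\cup\Sigma_{i-1}\}\cup\{p_D=0\}\cup\{|y|\ge R_i\}\cup\{x\in\Sigma_i,\ \pm(F(x)-y)\le0\}
$$
are closed. By (S2), they are the kernels of ISD functions $g_\pm\ge0$. Put $\omega=g_+-g_-$. For $x\in\Sigma_i$ and $|y|<R_i$, the sign of $\omega$ is that of $F(x)-y$.

We give each stratum, in order, a *block* of phases. In block $i$, the variable $y$ moves only where $\omega(x,y)\ne0$. The block therefore leaves $y$ unchanged on earlier strata. On later strata it may move $y$, but it leaves $|y|\le R_i+c_{\max}\max_jh_j<R_{i+1}$ for large $N$. So we need only analyze block $i$ for $x\in\Sigma_i$, starting from $|y|<R_i$. Write $\xi=F(x)$.

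Each block begins with an *approach phase*
$$
\dot y=V\operatorname{sign}\omega .
$$
After fixing all phase lengths, choose $V\ge1$ so that $V$ times the length of each approach phase exceeds $4R_I$. Set $c_{\max}=2V$. Let $\bar h$ bound the steps. While $|y-\xi|>V\bar h$, step $j$ reduces this distance by $Vh_j$. For large $N$, the phase therefore ends with
$$
|y-\xi|\le V\bar h. \tag{7}
$$
Any further motion toward $\xi$ at speed at most $V$ preserves (7).

All networks below represent $F$. In each phase after the clock, the field is bounded and locally Lipschitz on a time-independent open set of states, and zero elsewhere. A solution is obtained by following the field until it leaves that set, and then remaining at rest. Every solution reaches $y=\xi$ in the approach phase of its own block. It then stays there, because each later field either points $y$ toward $\xi$ or is switched off.

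### B.2 Proof of Theorem 7

The distance $|y-\xi|$ need not be comparable to any piecewise rational function. The following substitute is sufficient.

**Lemma 12.** *There is a quotient function $\nu(x,y)>0$, on an open set containing $\{x\in\Sigma_i,\ |y|<R_i,\ y\ne F(x)\}$, with these properties for $x\in\Sigma_i$. First, $\nu\le|y-\xi|$ for $|y|<R_i$. Second, set $\nu(x,\xi)=0$, and suppose that $|y_0-\xi|<1$ and*
$$
y_{j+1}=y_j+\theta_j\,\nu(x,y_j)\operatorname{sign}(\xi-y_j),\qquad0\le\theta_j\le1.
$$
*Then $|y_L-\xi|\le C\exp(-c\sum_{j<L}\theta_j)$, with constants independent of $x$.*

*Proof.* Normalize $\widehat P=P/\max_j|p_j|$, and put
$$
\lambda=|\widehat P|+\sum_{j=1}^D\max(0,-\sigma_j\widehat P^{(j)}).
$$
For any nonzero $\widehat P$ of degree at most $D$, the function $\lambda$ has at most one zero. Indeed, impose the conditions $\sigma_j\widehat P^{(j)}\ge0$ in decreasing order of $j$. Each function is monotone on the interval defined by the previous conditions, so together they define an interval on which $\widehat P$ is monotone. This is Thom's argument.

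The triples $(\widehat P,\xi,y)$ with normalized coefficients, $|\xi|,|y|\le R_i$ and $\lambda(\xi)=0$ form a compact set. Applying (S3) there, and using that $\lambda$ is uniformly Lipschitz in $y$, we obtain
$$
c|y-\xi|^q\le\lambda\le C|y-\xi|.
$$

Next, put $\varrho=\min_{0\le j<D}|P^{(j)}/P^{(j+1)}|$ if no $P^{(j)}$ with $j\le D$ vanishes, and $\varrho=0$ otherwise. This function is continuous where $p_D\ne0$, as one sees by considering the highest vanishing derivative below order $D$. If $\varrho>0$, then $|P^{(j)}|\le\varrho^{-j}|P|$. Taylor's formula for $P(\xi)=0$ gives $1\le e^{|y-\xi|/\varrho}-1$, so $\varrho\le|y-\xi|/\log2$.

Let $Z$ consist of the real parts of the roots of $P,\dots,P^{(D-1)}$. It has at most $D^2$ points. Expanding the logarithmic derivatives in partial fractions gives $\varrho\ge\operatorname{dist}(y,Z)/D$.

Set $\nu=c_0\max(\lambda,\varrho)$ on $\{p_D\ne0,\ \lambda>0\}$, with $c_0$ so small that $\nu\le|y-\xi|$. The open cover by $\{\varrho>0\}$ and $\{\varrho<\lambda\}$ shows that $\nu$ is a quotient function.

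The sequence $y_j$ approaches $\xi$ monotonically. Suppose that $e=|y_L-\xi|>0$, and put $\psi(u)=\max(\operatorname{dist}(u,Z),e^q)$. Step $j$ has length at least $c\theta_j\psi(y_j)$. Since $\psi$ is $1$-Lipschitz, the integral of $1/\psi$ over this step is at least $\log(1+c\theta_j)\ge\theta_j\log(1+c)$. Its integral over any interval of length at most $1$ is at most $2D^2(1+q\log(1/e))$. Comparing these bounds proves the claim. ∎

After the approach phase, add a phase $s'<s<s''$ with field
$$
\dot y=\min(V,\kappa\nu)\operatorname{sign}\omega ,
$$
where $\kappa>0$ is chosen below. Take $\bar h=3/(2N)$. This field preserves (7). Whenever $\kappa\le1/\bar h$, we have $\kappa\nu\le V$, so the Euler step has the form in Lemma 12 with $\theta_j=h_j\kappa$.

For $k=0$, take $\kappa=(s-s')^{-p}$ with an integer $p>\max(1,1/\varepsilon)$. Lemma 12 applies from time $s'+\bar h^{1/p}$ onward. The nodes between that time and $s'+2\bar h^{1/p}$ contribute
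$$
\sum\theta_j\ge(\bar h^{1/p}-\bar h)\,2^{-p}/\bar h\ge cN^{1-1/p}.
$$
The error is therefore at most $\exp(-N^{1-\varepsilon})$ for large $N$.

For $k=1$, use the first clock, and take $\kappa=1/(20(t-1/8))$ on $\{t>1/8\}$. Then $1/30\le\theta_j\le1$ throughout the phase. The phase has at least $cN$ steps, so the error is at most $e^{-cN}$. ∎

### B.3 Proof of Theorem 8, part 1

Let $\zeta_1,\dots,\zeta_D$ be the complex roots of $P(x,\cdot)$, ordered by their distances $0=d_1\le\dots\le d_D$ from $\xi$. Put $d_{D+1}=\infty$ and $e=|y-\xi|$.

**Lemma 13.** *There is $C_0=C_0(D)\ge1$ such that, if $d_\ell\le e\le d_{\ell+1}/(4C_0)$, then $P^{(\ell)}(y)\ne0$ and*
$$
\Big|y-\frac{P^{(\ell-1)}(y)}{P^{(\ell)}(y)}-\xi\Big|\le C_0\Big(d_\ell+\frac{e^2}{d_{\ell+1}}\Big).
$$

*Proof.* Up to a nonzero constant factor,
$$
P(y+w)=\prod_{i\le\ell}(w+y-\zeta_i)\prod_{i>\ell}\Big(1+\frac w{y-\zeta_i}\Big).
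$$
Here $|y-\zeta_i|\le2e$ for $i\le\ell$, and $|y-\zeta_i|\ge d_{\ell+1}/2$ for $i>\ell$. The coefficients of $w^\ell$ and $w^{\ell-1}$ are therefore
$$
c_\ell=1+O(e/d_{\ell+1}),\qquad c_{\ell-1}=\ell(y-\xi)+O(d_\ell+e^2/d_{\ell+1}).
$$
The claim follows from $P^{(\ell-1)}/P^{(\ell)}=c_{\ell-1}/(\ell c_\ell)$. ∎

**Assignments.** Use the second clock, so that $2|t|=1/N$. One Euler step of the field $(\Phi(x,z)-z)/(2|t|)$ performs the assignment $z\leftarrow\Phi(x,z)$, provided that the clamp is inactive. We use these fields only on $\{t\ne0\}$, so they are switched off for the ODE.

Put $\eta=2V|t|=V/N$. The approach phase leaves $e\le\eta$. Three more auxiliary variables store $\eta u_1,\eta u_2,\eta r$. For every input, the assignments below keep $u_1,u_2,r$ in $[0,1]$, so these variables are never clamped.

To *propose* an increment $\Delta$ means to assign $y\leftarrow y+\Delta$ on the open set where $\Delta$ is defined, $\omega(x,y)\ne0$, and $\Delta\,\omega(x,y+\Delta/2)>0$. For $x\in\Sigma_i$ and large $N$, a proposal is accepted exactly when it strictly reduces $e$. An accepted proposal has $|\Delta|<2\eta$, so it is not clamped. After the approach phase, $y$ changes only through proposals, and $e$ is nonincreasing.

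Let $L\ge cN$ be the least number of nodes in a phase, and let $\phi_0=0,\ \phi_1=1,\dots$ be the Fibonacci numbers. Put $\gamma=e/\eta\le1$. We will show that the block ends with $\gamma<2^{-\phi_L}$, which proves the uniform bound. Assume to the contrary that
$$
\gamma\ge2^{-\phi_L}\quad\text{throughout the rest of the block.} \tag{8}
$$

**Searches.** A *search* consists of four phases, the third twice as long as the second. Each phase repeats its assignment at every node.

1. Assign $(u_1,u_2,r)\leftarrow(1,1/2,1)$.
2. Assign $(u_1,u_2)\leftarrow(u_2,u_1u_2)$.
3. Where $0<u_1<3/4$ and $r\ne\gamma$, assign $(u_1,u_2)\leftarrow(u_2/u_1,u_1)$. Simultaneously, assign $r\leftarrow ru_1$ if $r>\gamma$, and $r\leftarrow\min(1,r/u_1)$ if $r<\gamma$.
4. Propose $\Delta=\frac12\eta r\operatorname{sign}\omega$.

The conditions $r<\gamma$ and $r>\gamma$ are implemented by the open sets on which
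$$
\omega(x,y)\,\omega\big(x,y+\eta r\operatorname{sign}\omega(x,y)\big)
$$
is positive and negative, respectively.

After phase 1, the pair $(u_1,u_2)$ always has the form $(2^{-\phi_j},2^{-\phi_{j+1}})$. Phase 2 raises $j$ to at least $L$. By (8), phase 3 begins with $|\log_2(r/\gamma)|\le\phi_{j+1}$. Each active step lowers $j$ by one and preserves this inequality, because $\max(\phi_j,\phi_{j+1}-\phi_j)=\phi_j$. Truncating $r$ at $1$ does no harm, since $\gamma\le1$.

Phase 3 ends with $r=\gamma$ or $j=0$. In either case, $\gamma/2\le r\le2\gamma$. The first proposal in phase 4 then has length between $e/4$ and $e$. So every search multiplies $e$ by at most $3/4$.

**Rounds.** Choose $A$ with $(3/4)^A<1/(4C_0)$. A *round* consists of $A$ searches, then $D$ Newton phases, then $A$ more searches. Newton phase $\ell$ proposes $\Delta=-P^{(\ell-1)}/P^{(\ell)}$. The block consists of the approach phase and $D$ rounds.

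We claim that $\#\{j:d_j\le e\}$ decreases in every round. Suppose that it keeps the value $\ell$ during some round. The first searches give $e\le d_{\ell+1}/(4C_0)$. Moreover, $e>4C_0d_\ell$ throughout the Newton phases, since otherwise the last searches would give $e<d_\ell$.

By Lemma 13, every proposal in Newton phase $\ell$ has error $e'\le e/2$ and is accepted. Since also $e'>4C_0d_\ell$, the lemma gives
$$
e'\le2C_0e^2/d_{\ell+1}.
$$
If $\ell=D$, then $e'=0$, contrary to (8). Otherwise, the number $2C_0e/d_{\ell+1}\le1/2$ is replaced by at most its square at every step. After $L$ steps, $\gamma\le2^{-(2^L-1)}<2^{-\phi_L}$, again contrary to (8). This proves the claim.

The count lies between $1$ and $D$, so it cannot decrease $D$ times. Hence (8) is false, and the error is at most $\eta\,2^{-\phi_L}\le\exp(-e^{cN})$.

**One auxiliary variable.** Omit the searches and their three variables. Fix $x$, and let $\ell$ be the multiplicity of $\xi$, so that $d_\ell=0<d_{\ell+1}$. For $N\ge N_0(x)$, we have $\eta\le d_{\ell+1}/(4C_0)$. Newton phase $\ell$ then gives $e\le\eta\,2^{-(2^L-1)}$ by the same calculation. ∎

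## C Proof of Theorem 9

By (1), every $Y_N$ is piecewise rational.

**Construction.** Let $F$ be bounded and piecewise rational. By (S1), choose strata $\Sigma$ on which $F=P_\Sigma/Q_\Sigma$, with a scalar denominator that has no zero on $\Sigma$. Let $X_i$ be the union of the strata of dimension less than $i$. These sets are closed, with $X_0=\emptyset$ and $X_i=\mathbb R^m$ for $i>m$. Let $\iota(x)\in\{1,\dots,m+1\}$ be the least $i$ with $x\in X_i$.

For fixed $i$, choose nonnegative ISD functions with $\ker g=X_i$ and $\ker g_\Sigma=X_i\setminus\Sigma$, where $\Sigma$ ranges over the strata of dimension $i-1$. Let $F_i$ be
$$
\frac{\sum_\Sigma g_\Sigma Q_\Sigma P_\Sigma}{g+\sum_\Sigma g_\Sigma Q_\Sigma^2},
$$
with its coordinates truncated at $\pm\sup\|F\|_\infty$. This is a bounded quotient function on the open set $\{\iota\ge i\}$, and it equals $F$ on $\{\iota=i\}$.

Take $N=\lceil\log_2(m+2)\rceil$. At step $j$, with $t$ an integer, put $i=t+2^{N-1-j}$. If $\iota(x)\ge i$, assign $(y,t)\leftarrow(F_i(x),i)$. Otherwise, let the field be zero. Lemma 3 realizes these assignments on disjoint neighborhoods of the finitely many pairs $(t,j/N)$, with $c_{\max}$ sufficiently large.

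Since $1\le\iota(x)\le2^N-1$, this binary search ends with $t=\iota(x)$. Its last assignment sets $y=F_{\iota(x)}(x)=F(x)$.

**Lower bound.** Suppose that $Y_N(x)=1+\#\{i:x_i=0\}$. Let $\pi(x)\in\{0,\dots,2^N-1\}$ have binary digits, most significant first, equal to $1$ at the steps where $M$ is invertible and $0$ at the others.

Let $x^{(\nu)}\to x$, with $\pi(x^{(\nu)})=\pi'$ constant. As long as the digits of $\pi'$ and $\pi(x)$ agree, the states for $x^{(\nu)}$ converge to those for $x$. Invertibility is an open condition, so at a first disagreement the digit of $\pi(x)$ must be $0$. Hence either $\pi(x)<\pi'$ or $Y_N(x^{(\nu)})\to Y_N(x)$.

A point with $i\ge1$ zero coordinates is a limit of points with $i-1$ zero coordinates, at which $Y_N$ is smaller by one. Some such point therefore has a larger value of $\pi$. Also $\pi(0)\ge1$, because $Y_N(0)\ne0$. Starting from the origin and repeating this argument $m$ times gives $2^N-1\ge m+1$. ∎
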